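# Bounded Mind-Changes by Induction on Background Knowledge

Claude

*Autonomous unpublished manuscript*

The study of procedures that may retract their answers goes back to Gold [6] and Putnam [11]. Kelly [8] carried Putnam's question about bounded retractions over to empirical hypotheses. His main result, Theorem 5.2 of [8], says that the hypotheses decidable with $n$ mind-changes are those at level $n$ of the difference hierarchy, the method's first conjecture determining the side of the hierarchy. It holds over arbitrary background knowledge, for computable and for arbitrary methods. This paper gives a simpler proof of the whole theorem. The same argument yields Kelly's companion characterization by feathers, Theorem 6.1 of [8].

The proofs I have seen all proceed by counting. One forms the set of data presentations on which a method alternates at least $k$ times, and recovers the hypothesis from the parity of the largest such $k$. Conversely, one puts the hypothesis into a normal form and runs through its open sets in order. Kelly does this with separate Boolean calculations for even and odd $n$. Alexander [1, §4] does it for ordinal bounds, after adjusting the parity of a counter. The most economical version I know is Namachivayam's [10, Theorem 3.0], for general spaces. It starts from descending chains of open sets and treats neither computability nor suspension of judgment.

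I remove just the first mind-change, and *add the fact that it occurs to the background knowledge*. A scientist who knows that a method will some day say "yes" may as well say "yes" from the start, and so saves a mind-change. This step is reversible, and it is exactly the step by which the difference hierarchy is defined. No normal form, parity argument or closure law is needed, and suspensions of judgment need not be eliminated beforehand.

Several ingredients are old. The hierarchy is due to Hausdorff [7], and its recursion-theoretic form to Ershov [5]. Its description by successive subtraction is standard [3, §3.1]. The closest precedent for the induction is Kelly's own proof of the feather theorem, which restricts background knowledge to each of infinitely many fans and patches the resulting methods together. Mourad [9, §6.3] also argues by induction on a mind-change bound, for multivalued functions. Here the restriction is to a single open set, so there is only one method to deal with and computability is preserved automatically. Finally, the race in part (c) of the theorem adapts the familiar device of running two enumerations and heeding the first to respond.

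## 1. Presentations, Hypotheses, and Signals

A ***data presentation*** is a sequence $t\in\omega^\omega$. Its initial segment of length $m$ is $t|m$, and $\omega^*$ is the set of finite sequences. A ***hypothesis*** $H$ and ***background knowledge*** $K$ are arbitrary subsets of $\omega^\omega$. The complement of $H$ is $\overline H$. Statements with square brackets are to be read twice, once without the bracketed words and once with them.

A ***signal*** is a set $E\subseteq\omega^*$ that is closed under extension and omits the empty sequence. It is a signal ***for*** the set $\{t:\exists m\ \ t|m\in E\}$.

The open [RE] sets are just the sets that have a [recursive] signal. For an open set $O$, take the nonempty $\sigma$ all of whose infinite extensions lie in $O$. An RE set has the form $\{t:\exists k\,R(t,k)\}$ with $R$ recursive. For such a set, take the nonempty $\sigma$ such that, for some $k\le \mathrm{length}(\sigma)$, the procedure for $R$ accepts within $\mathrm{length}(\sigma)$ steps, reading only data in $\sigma$. Conversely, the condition $t|m\in E$ is clopen [recursive].

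## 2. Methods and Mind-Changes

A ***method*** is a map $\phi:\omega^*\to\{0,1,\#\}$, where $\#$ is suspension of judgment. It ***starts with*** its value on the empty sequence. It ***changes its mind*** at stage $m+1$ of $t$ if $\phi(t|m+1)\ne\phi(t|m)$. Changes to and from $\#$ count.

> $\phi$ ***decides*** $H$ ***over*** $K$ ***in*** $n$ ***mind-changes*** $\Leftrightarrow$ on each $t\in K$, $\phi$ changes its mind at most $n$ times, and its final conjecture is $1$ if $t\in H$ and $0$ if $t\notin H$.

"***[Effectively] decidable***" means decided by some [total recursive] method.

Relabelling conjectures creates no new mind-changes. In particular, exchanging $0$ and $1$ turns a method for $H$ into a method for $\overline H$ with the same bound. Call this ***duality***.

Given a conjecture $c$, a signal $E$ and a method $\phi$, the method "***$c$ until $E$, then $\phi$***" outputs $c$ on $\sigma\notin E$ and $\phi(\sigma)$ on $\sigma\in E$. It starts with $c$, and it is recursive if $E$ and $\phi$ are.

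## 3. Characterization of Assessment with Bounded Mind-Changes

The ***difference hierarchy*** is defined as in [8], where the topological and effective versions carry the superscripts $MC$ and $mc$.

> $R\in\Sigma_0\Leftrightarrow R=\varnothing$.
>
> $R\in\Pi_n\Leftrightarrow\overline R\in\Sigma_n$.
>
> $R\in\Sigma_{n+1}\Leftrightarrow R=P\cap O$ for some $P\in\Pi_n$ and some open [RE] set $O$.

Write $H\in\Sigma_n^K$ if $H$ agrees on $K$ with a member of $\Sigma_n$, and likewise for $\Pi_n^K$. Let $\Delta_n^K=\Sigma_n^K\cap\Pi_n^K$.

**Lemma 3.1:** $H$ is [effectively] decidable over $K$ in $n+1$ mind-changes starting with $0$ $\Leftrightarrow$ for some open [RE] set $O\supseteq H\cap K$, $H$ is [effectively] decidable over $K\cap O$ in $n$ mind-changes starting with $1$.

*Proof:* $\Rightarrow$ Let $\phi$ be the given method. Let $E$ be the signal "$\phi$ has said $1$", that is, $E=\{\sigma:\exists\tau\subseteq\sigma\ \ \phi(\tau)=1\}$. It is a signal for a set $O\supseteq H\cap K$. Use "$1$ until $E$, then $\phi$". On $t\in K\cap O$, this method is constant up to and including the stage at which $\phi$ first says $1$, and agrees with $\phi$ from that stage on. By that stage $\phi$ has spent a mind-change, so at most $n$ remain.

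$\Leftarrow$ Let $\psi$ be the given method and $E$ a [recursive] signal for $O$. Use "$0$ until $E$, then $\psi$". On $t\in K-O$, this method says $0$ forever, which is correct because $H\cap K\subseteq O$. On $t\in K\cap O$, it has the same limit as $\psi$, and the switch to $\psi$ adds at most one mind-change. ■

**Theorem 3.2 (Kelly):** For all $H,K\subseteq\omega^\omega$ and $n\ge0$, $H$ is [effectively] decidable over $K$ in $n$ mind-changes

(a) starting with $0$ $\Leftrightarrow H\in\Sigma_n^K$;

(b) starting with $1$ $\Leftrightarrow H\in\Pi_n^K$;

(c) starting with $\#$ $\Leftrightarrow H\in\Delta_n^K$;

(d) with no condition on the start $\Leftrightarrow H\in\Sigma_n^K\cup\Pi_n^K$.

*Proof:* (a) and (b). We use induction on $n$, for all $H$ and $K$ at once. At each level (b) follows from (a) by duality. For $n=0$, both sides of (a) say that $H\cap K=\varnothing$. For the step, let $O$ range over open [RE] sets. By Lemma 3.1, and by (b) at level $n$ over $K\cap O$,

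> $H$ is [effectively] decidable over $K$ in $n+1$ mind-changes starting with $0$
>
> $\Leftrightarrow\ \exists O\ \exists P\in\Pi_n$ such that $H\cap K\subseteq O$ and $H$ agrees with $P$ on $K\cap O$
>
> $\Leftrightarrow\ \exists O\ \exists P\in\Pi_n$ such that $H$ agrees with $P\cap O$ on $K$
>
> $\Leftrightarrow\ H\in\Sigma_{n+1}^K$.

(c) $\Rightarrow$ As in [8], relabel $\#$ as $0$ and apply (a), then relabel it as $1$ instead and apply (b).

$\Leftarrow$ Take methods $\psi_0$ and $\psi_1$ from (a) and (b). Say $\#$ until one of them changes its mind, and from that stage on copy the one that changed first ($\psi_0$ in a tie). On $t\in K$ such a stage arrives, since the two start differently and have the same limit. So the new [recursive] method is correct in the limit, and it changes its mind only when the copied method does.

(d) Every method starts with $0$, $1$ or $\#$, so this follows from (a)–(c). ■

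Three remarks relate this statement to the one in [8].

First, the printed statement of Theorem 5.2 interchanges the initial conjectures in (a) and (b). The pairing above is the one used in its proof and in Theorem 6.1 there, and the case $n=0$ forces it.

Second, $\Delta_n^K$ must mean $\Sigma_n^K\cap\Pi_n^K$, as it does in Kelly's proof. One cannot require agreement on $K$ with a single member of $\Sigma_n\cap\Pi_n$. For let $K$ consist of the sequences with a nonzero entry, and let $H$ say that the first such entry is $1$. Then $H$ is effectively decidable over $K$ in one mind-change starting with $\#$. But every neighborhood of the zero sequence meets both $K\cap H$ and $K-H$, so no clopen set agrees with $H$ on $K$.

Third, the theorem also holds if the bound on mind-changes is imposed outside $K$. Constant methods obey this stronger requirement, and duality and the constructions marked $\Leftarrow$ preserve it.

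## 4. Feathers without Demons

In this section methods need not be computable, and the hierarchy is the topological one. Let $\mathrm{cl}$ denote closure in $\omega^\omega$, and define

$$F_1(H,K)=H\cap K,\qquad F_{n+1}(H,K)=H\cap K\cap \mathrm{cl}\,F_n(\overline H,K).$$

In Kelly's terms, $K$ is an ***$n$-feather for $H$ with shaft $t$*** when $t\in F_n(H,K)$, and an ***$n$-feather for $H$*** when this set is nonempty. Iterated closures of this kind are a classical tool for difference hierarchies; see [2, §5].

Kelly proves the next theorem with a demon who forces mind-changes in one direction, and a method that tracks feather dimension in the other. Lemma 3.1 replaces both.

**Theorem 4.1 (Kelly):** $H$ is decidable over $K$ in $n$ mind-changes

(a) starting with $0$ $\Leftrightarrow$ $K$ is not an $(n+1)$-feather for $H$;

(b) starting with $1$ $\Leftrightarrow$ $K$ is not an $(n+1)$-feather for $\overline H$;

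(c) starting with $\#$ $\Leftrightarrow$ both of these conditions hold;

(d) with no condition on the start $\Leftrightarrow$ at least one of them holds.

*Proof:* If $O$ is open, then $O\cap\mathrm{cl}(X\cap O)=O\cap\mathrm{cl}\,X$ for every $X$. Hence, by induction on $k$,

$$F_k(H,K\cap O)=F_k(H,K)\cap O.\tag{$*$}$$

Now argue as before, with (b) following from (a) by duality. For $n=0$, both sides of (a) say that $H\cap K=\varnothing$. For the step, Lemma 3.1, the induction hypothesis and $(*)$ give

> $H$ is decidable over $K$ in $n+1$ mind-changes starting with $0$
>
> $\Leftrightarrow$ some open $O\supseteq H\cap K$ is disjoint from $F_{n+1}(\overline H,K)$
>
> $\Leftrightarrow\ H\cap K$ is disjoint from $\mathrm{cl}\,F_{n+1}(\overline H,K)$
>
> $\Leftrightarrow\ F_{n+2}(H,K)=\varnothing$.

Parts (c) and (d) follow from (a), (b) and Theorem 3.2. ■

## 5. An Application: Trial and Error Predicates

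A set $S\subseteq\omega$ is an ***$n$-trial predicate*** if there is a total recursive $f:\omega^2\to\{0,1\}$ such that, for each $x$, the sequence $f(x,0),f(x,1),\dots$ converges to $\chi_S(x)$ with at most $n$ changes. Following [8], put $H_S=\{t:t_0\in S\}$. Here $K=\omega^\omega$ and the hierarchy is the effective one.

**Corollary 5.1:**

(a) $S$ is an $n$-trial predicate with first trial $f(x,0)$ independent of $x$ $\Leftrightarrow H_S\in\Sigma_n\cup\Pi_n$.

(b) $S$ is an $n$-trial predicate $\Leftrightarrow H_S\in\Delta_{n+1}$.

*Proof:* $\Rightarrow$ Put $\phi(\sigma)=f(\sigma_0,\mathrm{length}(\sigma))$ for nonempty $\sigma$. In (a), let $\phi$ start with the common first trial. In (b), let it start with $\#$, which costs at most one more mind-change. Apply Theorem 3.2.

$\Leftarrow$ Take the method given by Theorem 3.2, starting with $\#$ in case (b), and list its conjectures on $x,x,x,\dots$. In (b), delete the initial run of $\#$'s. This run is finite and nonempty, so deleting it removes one change. In both cases relabel any remaining $\#$ as $0$, and let $f(x,k)$ be the $k$th entry of the list. ■

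Part (a) is Kelly's characterization [8, Proposition 5.4], stated at level $n$ and with the condition on the first trial made explicit. The condition is needed, since every recursive set is a $0$-trial predicate. The counterparts of both parts for sets of numbers are known [4, 5].

## 6. Conclusion

Decidability with bounded mind-changes, membership in the difference hierarchy and the absence of feathers obey the same recursion. Each holds of $H$ over $K$ at level $0$ just when $H\cap K$ is empty. Each holds at level $n+1$ just when it holds of $\overline H$ at level $n$ over $K\cap O$, for some open $O\supseteq H\cap K$. So the three coincide, and with RE sets in place of open sets the effective versions of the first two coincide as well.

## References

[1] Alexander, S., "Guessing, Mind-changing, and the Second Ambiguous Class", arXiv:1401.1894 (2014).

[2] Carton, O., D. Perrin, and J.-É. Pin, "A Survey on Difference Hierarchies of Regular Languages", *Logical Methods in Computer Science*, 14 (2018); arXiv:1702.08023.

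[3] Day, A., N. Greenberg, M. Harrison-Trainor, and D. Turetsky, "Iterated Priority Arguments in Descriptive Set Theory", arXiv:2211.07958 (2022).

[4] Epstein, R. L., R. Haas, and R. L. Kramer, "Hierarchies of Sets and Degrees below 0′", in *Logic Year 1979–80*, Lecture Notes in Mathematics 859, Berlin: Springer (1981).

[5] Ershov, Yu. L., "A Hierarchy of Sets, I", *Algebra and Logic*, 7 (1968).

[6] Gold, E. M., "Limiting Recursion", *Journal of Symbolic Logic*, 30:1 (1965).

[7] Hausdorff, F., *Grundzüge der Mengenlehre*, Leipzig: Veit (1914).

[8] Kelly, K. T., "Learning Theory and Descriptive Set Theory", Report CMU-PHIL-27, Carnegie Mellon University (1992).

[9] Mourad, D. S., "A Rank for Discontinuities of Multivalued Functions", arXiv:2607.08909 (2026).

[10] Namachivayam, S., *Topological Semantics for Common Inductive Knowledge*, M.S. thesis, Carnegie Mellon University; arXiv:2602.06927 (2026).

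[11] Putnam, H., "Trial and Error Predicates and the Solution to a Problem of Mostowski", *Journal of Symbolic Logic*, 30:1 (1965), pp. 49–57.
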